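\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\begin{document}

\title[Consistent reconstruction and random linear programs]{Error bounds for consistent reconstruction: \\ a short proof by random linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a signal in $\R^d$ is measured against $N$ independent random unit vectors, with noise that is uniform on $[-\delta,\delta]$. Powell and Whitehouse proved that the worst estimate consistent with the data has mean squared error of order $\delta^2/N^2$ under a small ball condition, and of order at most $d^3\delta^2/N^2$ when the vectors are uniform on the sphere. We give one short, self-contained proof of both theorems, with their explicit constants and their full range of $N$. Coverage processes are replaced by a symmetry identity for random linear programs, which goes back to Campi and Garatti. The proof also removes the logarithm from the general bound and shows that the factor $d^3$ is sharp.
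\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\R^d$ be an unknown signal that is observed through
\begin{equation}\label{meas}
q_n=\langle x,\varphi_n\rangle+\epsilon_n, \qquad 1\le n\le N.
\end{equation}
The known vectors $\varphi_n$ are i.i.d.\ copies of a random vector $\varphi\in\Sph$. The unknown errors $\epsilon_n$ are i.i.d.\ uniform on $[-\delta,\delta]$ and independent of the $\varphi_n$. An estimate $\widetilde x$ is {\em consistent} if $|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta$ for every $n$. Equivalently, $\widetilde x-x$ belongs to the {\em error polytope}
\[
P_N=\bigcap_{n=1}^N E_n, \qquad\text{where}\qquad E_n=\{u\in\R^d: |\langle u,\varphi_n\rangle-\epsilon_n|\le\delta\}.
\]
The quantity to be estimated is the {\em worst case error}
\[
W_N=\sup\{\|u\|: u\in P_N\}.
\]
As in \cite{PW}, we assume throughout that there are $\alpha\ge1$ and $s>0$ with
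\begin{equation}\label{smallball}
\forall\,\psi\in\Sph,\ \forall\, 0\le t\le1, \qquad \Pr[\,|\langle\psi,\varphi\rangle|\le t\,]\le\alpha t^s.
\end{equation}
Since $\alpha\ge1$, this inequality also holds for $t>1$.

\subsection*{Overview and main results}
Powell and Whitehouse \cite{PW} proved two bounds of order $\delta^2/N^2$ for $\E W_N^2$, which are recalled in \eqref{PW1} and \eqref{PW2} below. We obtain both from a single inequality, Theorem \ref{moment-thm}: for all $N\ge d\ge2$,
\begin{equation}\label{overview}
\E\left(1+\frac{W_N}{8\delta\alpha^{1/s}}\right)^{2s(N-d+1)/3}\le 9^d .
\end{equation}

The proof of \eqref{overview} rests on three observations. Let $p(u)$ be the probability that a fixed point $u$ lies in one random slab. First, if $v$ maximizes a fixed linear functional over $P_N$, then symmetry alone determines the distribution of $p(v)$. Second, \eqref{smallball} forces $\|u\|$ to be small whenever $p(u)$ is close to $1$. Third, $3^d$ fixed linear functionals determine $W_N$ up to a factor of $2$.

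Section \ref{background-sec} reviews earlier work and records some elementary facts. Section \ref{direction-sec} proves the first two observations, and Section \ref{moment-sec} combines them with the third to prove \eqref{overview}. The upper bounds then require only arithmetic. Section \ref{general-sec} treats general distributions, and Section \ref{uniform-sec} treats the uniform distribution, for which we also prove a matching lower bound.

\section{Background and notation}\label{background-sec}

\subsection{Earlier work}
Rangan and Goyal \cite{RG} showed that, for a signal with an absolutely continuous prior, no estimator in the model \eqref{meas} has mean squared error of smaller order than $1/N^2$. The two main theorems of \cite{PW} show that every consistent estimate attains this order. Theorem 5.5 of \cite{PW} states that if \eqref{smallball} holds and $N\ge(d+2)/s$, then
\begin{equation}\label{PW1}
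\E W_N^2\le\frac{10^5\delta^2d^2(2\alpha)^{2/s}\ln^2(16(2\alpha)^{1/s})}{(N+1)(N+2)}
+\delta^2\,32^{d+1}(2\alpha)^{(d+1)/s}\,2^{-N}.
\end{equation}
Theorem 6.1 of \cite{PW} states that if $\varphi$ is uniform on $\Sph$ and $N\ge d+2$, then
\begin{equation}\label{PW2}
\E W_N^2\le\frac{2e^{12}\delta^2d^3}{(N+1)(N+2)}
+26\,\delta^2d^{3/2}\left(\frac{11}{12}\right)^{N/2}(1024d)^{d/2}.
\end{equation}
The proofs there bound $\Pr[W_N>\lambda]$ by the probability that caps with random centers and random radii fail to cover the sphere. Each proof treats three ranges of $\lambda$ separately. The proof of \eqref{PW1} uses two discretizations of the covering problem, and the proof of \eqref{PW2} depends on a coverage theorem of B\"urgisser, Cucker and Lotz \cite{BCL}.

Yi and Neykov \cite{YN} bound the error of consistent estimates by keeping the measurements with the most extreme noise and applying a covering argument to them. Their bounds hold in probability, and they contain a logarithm of $d$ in the uniform case. Jacques \cite{J} proves high probability bounds for quantized Gaussian measurements which are uniform over bounded signals and contain a logarithm of $N$. Neither result gives \eqref{PW1} or \eqref{PW2}.

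Our main tool comes from optimization. Lemma \ref{law-lem} is a special case of the theorem of Campi and Garatti \cite{CG} on fully supported random convex programs, and the idea of proving it by matching moments is theirs; see \cite{C} for a recent general treatment. The symmetry behind it is familiar from randomized linear programming \cite{S, GW}. In our setting the proof is short, and we give it in full. A union bound over several linear objectives appears in \cite{GZ}, where it is used to certify feasibility. On the geometric side, the closest work that we know is that of Hayakawa, Lyons and Oberhauser \cite{HLO}. They use a related symmetry argument to show that a random convex hull contains a fixed body with high probability, which is the polar form of our problem. Our contribution is to apply the exact law in Lemma \ref{law-lem}, through one negative moment, to the error polytope.

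The one-dimensional case can be settled at once.

\begin{example}[One dimension]
If $d=1$, then $P_N$ is an interval containing $0$. The distance from $0$ to either endpoint is the minimum of $N$ independent uniform variables on $[0,2\delta]$, and so has second moment $8\delta^2/((N+1)(N+2))$. Hence $\E W_N^2\le16\delta^2/((N+1)(N+2))$, which implies \eqref{PW1} and \eqref{PW2}.
\end{example}

\subsection{Preliminaries and notation}
From now on $N\ge d\ge2$, and we write
\[
k=N-d+1 \qquad\text{and}\qquad p(u)=\Pr[u\in E_1], \quad u\in\R^d.
\]

Let $Z$ be the absolute value of one coordinate of a uniform random point of $\Sph$. Its density on $[0,1)$ is $c_d(1-z^2)^{(d-3)/2}$ for a constant $c_d>0$, and
\begin{equation}\label{EZ}
\frac{c_d}{d-1}=\E Z\le(\E Z^2)^{1/2}=\frac1{\sqrt d}.
\end{equation}
For $d\ge3$ the density is therefore at most $\sqrt d$, while for $d=2$ we have $\Pr[Z\le t]=\frac2\pi\arcsin t\le t$. Thus the uniform distribution satisfies \eqref{smallball} with $s=1$ and $\alpha=\sqrt d$.

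For a general $\varphi$, averaging \eqref{smallball} over $\psi\in\Sph$ gives $\Pr[Z\le t]\le\alpha t^s$. Since $\Pr[Z\le t]/t\to c_d$ as $t\to0$, we necessarily have
\begin{equation}\label{sle1}
s\le1.
\end{equation}

Finally, fix a maximal set $\mathcal N\subset\Sph$ whose points are at Euclidean distance greater than $1$ from each other. The balls of radius $1/2$ around these points are disjoint and lie in a ball of radius $3/2$. By maximality, every unit vector is within distance $1$ of $\mathcal N$. Consequently,
\begin{equation}\label{net}
\#\mathcal N\le3^d \qquad\text{and}\qquad \forall\,u\in\R^d,\quad \max_{\psi\in\mathcal N}\langle u,\psi\rangle\ge\frac{\|u\|}2.
\end{equation}

\section{The extreme vertex in a fixed direction}\label{direction-sec}

This section concerns the linear program of maximizing $\langle u,\psi\rangle$ over $u\in P_N$, where $\psi\in\Sph$ is fixed.

\begin{lemma}\label{law-lem}
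Almost surely this program has a unique solution $v_N=v_N(\psi)$, and for every real $t>-k$,
\begin{equation}\label{law}
\E\,p(v_N)^t=\prod_{i=k}^N\frac{i}{i+t}.
\end{equation}
\end{lemma}

\begin{proof}
Extend the pairs $(\varphi_n,\epsilon_n)$ to an infinite i.i.d.\ sequence.

\smallskip
\noindent{\em Step I. General position.} By \eqref{smallball} with $t=0$, each proper subspace contains $\varphi$ with probability zero. So, almost surely, any $d$ of the vectors $\psi,\varphi_1,\varphi_2,\dots$ are linearly independent. The boundaries of $d$ slabs then meet in finitely many points. Since the noise has a density, almost surely none of these points is on the boundary of another slab.

It follows that $P_M$ is a compact polytope for each $M\ge d$. Each of its edges is orthogonal to $d-1$ of the $\varphi_n$, and hence is not orthogonal to $\psi$. The maximizer $v_M$ is therefore a unique vertex, and the set
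\[
I_M=\{n\le M: v_M\in\partial E_n\}
\]
has exactly $d$ elements.

\smallskip
\noindent{\em Step II. Symmetry.} Let $M=N+j$, where $j\ge0$ is an integer. We claim that
\begin{equation}\label{survive}
v_N\in P_M \quad\iff\quad I_M\subset\{1,\dots,N\}.
\end{equation}
If $v_N\in P_M$, then $v_M=v_N$, so $I_M$ contains $I_N$ and hence equals it. Conversely, if $I_M\subset\{1,\dots,N\}$, then $P_N$ and $P_M$ coincide near $v_M$. So $v_M$ is a local maximizer on the convex set $P_N$, hence a global one, and $v_N=v_M\in P_M$.

The last $j$ slabs are independent of $v_N$, so the left side of \eqref{survive} has probability $\E\,p(v_N)^j$. The slabs are exchangeable, so $I_M$ is uniformly distributed among the $d$-element subsets of $\{1,\dots,M\}$. Therefore
\[
\E\,p(v_N)^j=\binom Nd\Big/\binom{N+j}d=\prod_{i=k}^N\frac i{i+j}.
\]
These are the moments of $\prod_{i=k}^NU_i^{1/i}$, where the $U_i$ are independent and uniform on $[0,1]$. A distribution on $[0,1]$ is determined by its moments, so $p(v_N)$ has the same distribution as this product. Now \eqref{law} follows from $\E\,U_i^{t/i}=i/(i+t)$, which holds for $t>-i$.
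\end{proof}

The next lemma converts information about $p(u)$ into information about $\|u\|$.

\begin{lemma}\label{p-lem}
For every $u\in\R^d$,
\[
p(u)\le\left(1+\frac{\|u\|}{4\delta\alpha^{1/s}}\right)^{-s}.
\]
\end{lemma}

\begin{proof}
Averaging first over the noise gives
\begin{equation}\label{p-formula}
p(u)=\E\left(1-\frac{|\langle u,\varphi\rangle|}{2\delta}\right)_+=\int_0^1\Pr[\,|\langle u,\varphi\rangle|\le2\delta t\,]\,dt.
\end{equation}
We may assume that $\rho=\|u\|/(2\delta\alpha^{1/s})$ is positive. By \eqref{smallball}, \eqref{sle1} and Jensen's inequality,
\[
p(u)\le\int_0^1\min\{1,t/\rho\}^s\,dt\le\left(\int_0^1\min\{1,t/\rho\}\,dt\right)^s.
\]
The last integral equals $1-\rho/2$ if $\rho\le1$, and $1/(2\rho)$ if $\rho\ge1$. In both cases it is at most $(1+\rho/2)^{-1}$.
\end{proof}

\section{A moment bound for the worst case error}\label{moment-sec}

We can now prove the inequality announced in the introduction.

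\begin{theorem}\label{moment-thm}
If $\varphi$ satisfies \eqref{smallball} and $N\ge d\ge2$, then
\[
\E\left(1+\frac{W_N}{8\delta\alpha^{1/s}}\right)^{2sk/3}\le9^d.
\]
\end{theorem}

\begin{proof}
For $u\in P_N$ we have $\langle u,\psi\rangle\le\langle v_N(\psi),\psi\rangle\le\|v_N(\psi)\|$. So \eqref{net} gives $W_N\le2\max_{\psi\in\mathcal N}\|v_N(\psi)\|$, and by Lemma \ref{p-lem},
\[
\left(1+\frac{W_N}{8\delta\alpha^{1/s}}\right)^{2sk/3}\le\sum_{\psi\in\mathcal N}p(v_N(\psi))^{-2k/3}.
\]
When $t=-2k/3$, each of the $d$ factors in \eqref{law} is at most $3$. The sum thus has at most $3^d$ terms, each with expectation at most $3^d$.
\end{proof}

\begin{corollary}\label{mse-cor}
If in addition $sk\ge3$, then with $\tau=d/(sk)$,
\begin{equation}\label{mse}
\E W_N^2\le64\,\delta^2\alpha^{2/s}\,729^{\tau}\min\{1,\,25\tau^2\}.
\end{equation}
\end{corollary}

\begin{proof}
Put $m=2sk/3\ge2$, $Y=27^{-\tau}W_N/(8\delta\alpha^{1/s})$ and $X=27^{-\tau}+Y$. Since $27^{\tau m}=9^d$, Theorem \ref{moment-thm} says that $\E X^m\le1$. In particular, $\E Y^2\le\E X^2\le1$. Also, by Bernoulli's inequality,
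\[
Y=(X-1)+(1-27^{-\tau})\le\frac2mX^{m/2}+\tau\ln27.
\]
Taking $L^2$ norms gives $(\E Y^2)^{1/2}\le 2/m+\tau\ln 27=(3/d+\ln27)\tau\le5\tau$. The two bounds on $\E Y^2$ together are \eqref{mse}.
\end{proof}

\section{Upper bounds for general distributions}\label{general-sec}

It remains to put \eqref{mse} in a form that can be compared with \eqref{PW1}.

\begin{theorem}\label{general-thm}
Suppose that $d\ge2$, that $\varphi$ satisfies \eqref{smallball}, and that $N\ge(d+2)/s$. Then
\begin{align}
\E W_N^2&\le\frac{16000\,\delta^2d^2(2\alpha)^{2/s}}{s^2(N+1)(N+2)} &&\text{if } N\ge5d, \label{large}\\
\E W_N^2&\le\delta^2\,32^{d+1}(8\alpha^2)^{1/s}\,2^{-N} &&\text{if } N<5d. \label{small}
\end{align}
In particular, \eqref{PW1} holds.
\end{theorem}

\begin{proof}
By \eqref{sle1}, $N\ge d+2$ and $sk=sN-s(d-1)\ge3$. So \eqref{mse} applies.

\smallskip
\noindent{\em Step I.} Let $N\ge5d$. Then $k\ge4d$ and $N+2=k+d+1\le11k/8$, so
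\[
\tau\le\frac1{4s}\qquad\text{and}\qquad\tau\le\frac{11d}{8s(N+2)}\le\frac{11}8.
\]
Hence $729^\tau\le256^\tau\,3^\tau\le5\cdot4^{1/s}$. Since $64\cdot5\cdot25\cdot(11/8)^2=15125$, inequality \eqref{mse} gives \eqref{large}.

\smallskip
\noindent{\em Step II.} Let $N<5d$. Then $3/s\le k\le4d$. Expanding $(k-3/s)(4d-k)\ge0$ and dividing by $k$ gives
\[
12\tau\le4d-k+3/s=5d-1-N+3/s.
\]
Hence $64\cdot729^\tau\le2^{6+12\tau}\le32^{d+1}8^{1/s}2^{-N}$, and \eqref{mse} gives \eqref{small}.

\smallskip
\noindent{\em Step III.} Since $\ln(16(2\alpha)^{1/s})\ge(\ln2)/s$ and $10^5\ln^22>16000$, the right side of \eqref{large} is at most the first term of \eqref{PW1}. Since $8\alpha^2\le(2\alpha)^{d+1}$, the right side of \eqref{small} is at most the second term.
\end{proof}

\section{Bounds for uniformly distributed measurements}\label{uniform-sec}

Because \eqref{large} contains no logarithm of $\alpha$, the uniform distribution needs no separate argument.

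\begin{theorem}\label{uniform-thm}
Suppose that $d\ge2$, that $\varphi$ is uniform on $\Sph$, and that $N\ge d+2$. Then
\begin{align}
\E W_N^2&\le\frac{64000\,\delta^2d^3}{(N+1)(N+2)} &&\text{if } N\ge5d, \label{ularge}\\
\E W_N^2&\le256\,\delta^2d\;32^d\,2^{-N} &&\text{if } N<5d. \label{usmall}
\end{align}
In particular, \eqref{PW2} holds.
\end{theorem}

\begin{proof}
Take $s=1$ and $\alpha=\sqrt d$ in Theorem \ref{general-thm}. Since $64000<2e^{12}$, the right side of \eqref{ularge} is at most the first term of \eqref{PW2}. Since $N\ge4$ and $d\ge2$,
\[
256\cdot2^{-N}\le64\cdot2^{-N/2}\le26\,d^{(d+1)/2}\,(11/12)^{N/2}.
\]
Multiplying by $\delta^2d\,32^d$ shows that the right side of \eqref{usmall} is at most the second term.
\end{proof}

The two limits recorded with Theorem 6.1 of \cite{PW},
\[
\limsup_{d\to\infty}\E W_{\lceil d^{3/2}\rceil}^2\le2e^{12}\delta^2
\qquad\text{and}\qquad
\lim_{d\to\infty}\E W_{\lceil d^{3/2}\ln d\,\rceil}^2=0,
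\]
are immediate from \eqref{ularge}.

The lower bound for $N^2\,\E W_N^2$ in \cite[Corollary 3.4]{PW} is linear in $d$. Since Lemma \ref{law-lem} is an identity, it also shows that the true order is cubic.

\begin{proposition}
If $\varphi$ is uniform on $\Sph$ and $N\ge d\ge2$, then
\[
\E W_N^2\ge\frac{4\delta^2d^2(d+1)}{(N+1)(N+2)}.
\]
\end{proposition}

\begin{proof}
By \eqref{p-formula} and \eqref{EZ}, $1-p(u)\le\|u\|/(2\delta\sqrt d)$ for every $u$. So for any fixed $\psi$ we have $W_N\ge\|v_N\|\ge2\delta\sqrt d\,(1-p(v_N))$. By \eqref{law} with $t=1$ and $t=2$,
\[
\E(1-p(v_N))^2=1-\frac{2k}{N+1}+\frac{k(k+1)}{(N+1)(N+2)}=\frac{d(d+1)}{(N+1)(N+2)}.\qedhere
\]
\end{proof}

Thus, for uniformly distributed measurements and all $N\ge5d$, the quantity $\E W_N^2$ lies between two absolute constant multiples of $\delta^2d^3/N^2$.

\end{document}
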